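# The Shapley Value in Allocation Problems: Randomized Approximation in Near-Linear Time and Bounds of Logarithmic Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an allocation game, a coalition is worth the best assignment of indivisible goods to its members. The Shapley value divides this worth fairly, but it is #P-hard to compute, and the known approximation schemes with relative error are too slow for large instances.

We give a randomized algorithm that estimates the Shapley values of all agents, each within a factor $1\pm\epsilon$, in time $\tilde O(m/\epsilon^4)$. Here $m$ is the number of pairs formed by an agent and a good she wants, and $\tilde O$ hides polylogarithmic factors, also in the largest value. Values are non-negative integers and may depend on the agent. Capacities and the interaction graph are arbitrary. With fast minimum-cost flow the time becomes $\tilde O(m^{1+o(1)}/\epsilon^2)$. For bounded capacities and fixed $\epsilon$, near-linear work and polylogarithmic parallel depth suffice.

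We also extend the neighborhood bounds of Lupia et al. to any radius. At radius $O(\epsilon^{-1}\log m)$, the lower and upper bounds of every agent are within a factor $1+\epsilon$ of each other, and this order is optimal in the worst case.

## 1 Introduction

### 1.1 Coalitional Games

A coalitional game has a set $N$ of $n$ agents and assigns a worth $v(C)$ to each coalition $C\subseteq N$. Suppose that the agents arrive in uniformly random order, and that each is paid the increase in worth caused by her arrival. The expected payment $\phi_i$ to agent $i$ is her *Shapley value* (Shapley, 1953). We use the integral form of Owen (1972). If $R_p$ contains each agent independently with probability $p$, then

$$\phi_i=\int_0^1 \mathbb E\big[v(R_p\cup\{i\})-v(R_p\setminus\{i\})\big]\,dp. \tag{1}$$

### 1.2 Allocation Games

Allocation games model the division of indivisible goods when money can be transferred (Moulin, 1992). Their Shapley value is #P-hard to compute, although it is tractable when each agent takes one good and the interactions have bounded treewidth (Greco, Lupia, & Scarcello, 2015, 2020).

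Lupia, Mendicelli, Ribichini, Scarcello, and Schaerf (2017) faced instances with thousands of agents, arising from the Italian research assessment program VQR. They sought a small relative error for every researcher. The scheme of Liben-Nowell, Sharp, Wexler, and Woods (2012) gives this guarantee with on the order of $n^2/\epsilon^2$ permutations, each involving $n$ matching problems. Lupia et al. estimated that it would need over three years on a component with 685 agents. They instead combined the additive guarantee of Maleki et al. (2013) with lower and upper bounds obtained by enumerating the subsets of an agent's neighbors. Those bounds come with no guarantee on their gap, and the paper ends by asking for tighter bounds whose cost can be tuned.

Relative-error schemes are also known for matching games (Aziz & de Keijzer, 2014) and spanning tree saving games (Jimbo & Matsui, 2026). They too use polynomially many permutations. Local approximations of the Shapley value have been justified under assumptions that limit the influence of distant players (J. Chen et al., 2019; Yang et al., 2026). For general allocation games, we know of no earlier relative-error scheme that runs in subquadratic time.

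Fast matching algorithms do not by themselves give one. The worth of a coalition can be approximated in linear time (Duan & Pettie, 2014), but an error of $\epsilon\, v(C)$ can exceed every marginal contribution. It can be computed exactly in almost-linear time (L. Chen et al., 2022; van den Brand et al., 2023), but one permutation already involves $n$ coalitions. Work on matching under random arrivals controls aggregate quantities, such as the total length of augmenting paths (Chaudhuri et al., 2009) or the expected size of a matching (Ahmadian, Cohen, & Roghani, 2026). Here we need to control each agent separately.

### 1.3 Contribution

Let $m$ be the number of pairs $(i,g)$ such that agent $i$ wants good $g$. Let $K$ be the largest number of goods that an agent may receive.

**Theorem 1.** *Consider an allocation game with integer values in $[0,W]$, possibly depending on the agent, and let $0<\epsilon,\delta<1$. There is a randomized algorithm whose output $\tilde\phi$ satisfies, with probability at least $1-\delta$,*

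$$|\tilde\phi_i-\phi_i|\le\epsilon\,\phi_i\qquad\text{for all } i\in N.$$

*It can be implemented*

1. *combinatorially, in time $\tilde O(m/\epsilon^4)$;*
2. *by minimum-cost flow, in time $\tilde O(m^{1+o(1)}/\epsilon^2)$;*
3. *in parallel, with work $\tilde O(K^2m/\epsilon^5)$ and depth $\tilde O(K^2/\epsilon^3)$.*

Throughout, $\tilde O$ hides factors polylogarithmic in $m$, $W$, and the inverses of the accuracy and failure parameters. For fixed $\epsilon$, all the shares are thus obtained for the cost of reading the input, up to such factors. The same relative guarantee follows for every group of agents. The VQR games have $K=2$ and, after scaling, $W=10$.

The proof works with equilibrium prices, which determine marginal contributions. These prices are fragile: a distant agent or a small change in the values can move them a great deal. Section 3 shows that both effects are controlled once a small random fraction of the agents is deleted. Such a deletion only shifts $p$ slightly in (1), so it is almost harmless for the Shapley value.

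Section 4 uses this to extend the bounds of Lupia et al. to a tunable radius and to determine the radius needed for a given gap. Section 5 computes, in near-linear time, prices that lie between the exact prices of a slightly smaller and a slightly larger random coalition. Section 6 estimates all Shapley values from such prices, using markets of total size $\tilde O(m/\epsilon^2)$.

## 2 Preliminaries

An *allocation scenario* consists of agents and goods. Agent $i$ wants the goods in a nonempty set $\Omega(i)$, has a value $w_{ig}\in\{0,\dots,W\}$ for each of them, and has a capacity $k_i$ with $1\le k_i\le|\Omega(i)|$. Every good is wanted by someone. Hence $n$, the number of goods, and $\sum_i k_i$ are all at most $m=\sum_i|\Omega(i)|$. We assume $m\ge2$ and $W\ge 1$. Two agents are adjacent in the *agents graph* if they want a common good. Lupia et al. consider values that do not depend on the agent, and a common capacity.

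A *demand vector* is an integer vector $c$ with $0\le c_i\le k_i$. It describes a market with $c_i$ *copies* of agent $i$, who is *present* if $c_i>0$. An *assignment* gives each copy an *option*, which is a good she wants or the empty option $\bot$ of value $0$. No good is used twice. Let $\mathtt{opt}(c)$ be the largest total value of an assignment. Write $k_C$ for the vector equal to $k_i$ on $C$ and to $0$ elsewhere, and $e_i$ for a unit vector. The allocation game is $v(C)=\mathtt{opt}(k_C)$.

Given prices $\pi\ge0$ on the goods, with $\pi_\bot=0$, let

$$u_i(\pi)=\max_{o\in\Omega(i)\cup\{\bot\}}(w_{io}-\pi_o).$$

An option attaining this maximum is *best* at $\pi$. The prices are *envy-free* for $c$ if some assignment gives every copy a best option.

The following facts hold in every market of unit-demand bidders with real values (Shapley & Shubik, 1971; Leonard, 1983; Demange, Gale, & Sotomayor, 1986; Mishra & Talman, 2010). The last one is the usual alternating path argument.

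**Fact 2.**

- (a) *There is a componentwise least envy-free price vector $P(c)$, and it is integral if the values are. Every optimal assignment gives each copy a best option at $P(c)$ and uses all goods of positive price.*
- (b) *If $c\le c'$, then $P(c)\le P(c')$.*
- (c) *If $c_i\ge1$, then $\mathtt{opt}(c)-\mathtt{opt}(c-e_i)=u_i(P(c))$.*
- (d) *If $F$ is a nonempty set of goods with positive prices in $P(c)$, then more than $|F|$ copies have a best option in $F$.*
- (e) *Given an optimal assignment and one additional copy, some optimal assignment of the enlarged market uses at most one good that was not used before.*

We write $P^w(c)$ when the values need to be specified. For $i\notin S$ and $1\le j\le k_i$, the contribution of the $j$-th copy of $i$ to $S$ is

$$\Delta_i(j,S)=u_i\big(P(k_S+je_i)\big).$$

By Fact 2, it is non-increasing in $j$ and in $S$, and $\sum_j\Delta_i(j,S)=v(S\cup\{i\})-v(S)$.

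Finally, $\mathrm{thin}_\eta(c)$ is the random vector obtained by keeping each agent independently with probability $e^{-\eta}$ and deleting all copies of the other agents. Successive thinnings add their parameters.

*Example.* Take a directed graph with vertices $s\ne t$, and make each vertex a good of value 1. For every vertex $x\neq t$, create an agent who wants $x$ and its out-neighbors. One more agent $i$ wants only $s$, and all capacities are 1. Then $v(N)-v(N\setminus\{i\})=1$ exactly when $s$ reaches $t$. So a single marginal contribution can encode directed reachability, and can depend on agents at distance $\Omega(n)$. ◁

## 3 Useful Properties of Thinned Markets

The first property says that a few thinned layers shield the prices inside them from everything outside.

**Theorem 3 (Screening).** *Let $c$ be a demand vector, $\pi\ge0$ a price vector, and $I_0\subseteq\dots\subseteq I_L$ sets of present agents. Let $M$ be an assignment that gives every copy of every agent in $I_L$ a best option at $\pi$. Assume that, for $\ell<L$, every present agent who wants a good given by $M$ to $I_\ell$ belongs to $I_{\ell+1}$.*

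*Obtain $c'$ by thinning the agents of $I_L\setminus I_0$ with parameter $\eta$. With probability at least $1-me^{-\eta L}$, the inequality $P_g(c')\le\pi_g$ holds for every good $g$ that $M$ gives to $I_0$, and for every good that no present agent outside $I_0$ wants.*

*Proof.* Call $w_{ag}-\pi_g$ the net value of $g$ for $a$. For $\ell=L,\dots,0$, we construct an assignment $M_\ell$ for the surviving agents outside $I_\ell$. It is optimal for the net values and depends only on the deletions outside $I_\ell$. Let $X_\ell$ be the number of goods used by $M_\ell$ that $M$ gives to $I_\ell$. Start with any optimal $M_L$, so that $X_L\le m$.

Let $\ell\ge1$. By assumption, $M_\ell$ uses no good that $M$ gives to $I_{\ell-1}$. The $X_\ell$ goods therefore belong, under $M$, to copies of agents in the layer $I_\ell\setminus I_{\ell-1}$. Call these copies *displaced*, and reveal the deletions in this layer.

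First add the surviving copies of the layer that are not displaced, with their options from $M$. Each receives its largest possible net value, so the assignment stays optimal. It still uses no good that $M$ gives to $I_{\ell-1}$. Then add the surviving displaced copies one at a time, using Fact 2(e), and call the result $M_{\ell-1}$. Now $X_{\ell-1}$ is at most the number of surviving displaced copies, so

$$\mathbb E X_{\ell-1}\le e^{-\eta}\,\mathbb E X_\ell .$$

Hence $X_0=0$ with probability at least $1-me^{-\eta L}$.

In that case, let $y$ be the least prices for the surviving agents outside $I_0$, under the net values. They vanish on the goods not used by $M_0$, which include all the goods in the statement. Combine $M_0$ with the restriction of $M$ to $I_0$. This gives every copy in $c'$ a best option at $\pi+y$, and so $P(c')\le\pi+y$. ∎

The second property concerns changes in the values. Suppose that agents $a_1,\dots,a_{n-1}$ form a chain, where $a_j$ wants $g_j$ and $g_{j+1}$, and that $a_n$ wants only $g_n$. If all values are equal and large, the least prices are zero. Increasing each $w_{a_jg_{j+1}}$ by 1 raises the price of $g_n$ to $n-1$. After thinning, such an increase is polylogarithmic in every market.

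**Theorem 4 (Proximity).** *Let $w,w'$ be values with $|w_{ag}-w'_{ag}|\le1$ for all $a$ and $g\in\Omega(a)$. For $0<\eta\le1$ and $0<\beta\le1/2$, put $T=\lceil\log_2(m/\beta)\rceil$ and $H=\lceil8T^2/\eta\rceil$. For every $c$, with probability at least $1-\beta$,*

$$P^w_g(\mathrm{thin}_\eta(c))\le P^{w'}_g(c)+H\qquad\text{for all goods } g.$$

*Proof.* Let $\pi=P^{w'}(c)$, and let $M$ be an optimal assignment for $c$ under $w'$. From now on, utilities refer to $w$. If $M$ gives option $o$ to a copy of $a$, then

$$w_{ao}-\pi_o\ge u_a(\pi)-2. \tag{2}$$

Put $\lambda=8T/\eta$, $c^0=c$, and $c^{t+1}=\mathrm{thin}_{\eta/T}(c^t)$. At stage $t$ we maintain:

- prices $q$ with $\pi\le q\le\pi+t\lambda$;
- a set of $X_t$ *waiting* copies of $c^t$, whose agents satisfy $u_a(q)\le u_a(\pi)-t\lambda$;
- an assignment $M_t$ that gives every other copy of $c^t$ a best option at $q$.

Initially $q=\pi$ and all copies wait. We show that the expected number of waiting copies can be halved at each stage.

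*Routing the waiting copies.* Form a directed multigraph on the agents present in $c^t$ and a sink. For each copy of such an agent $a$, with option $o$ under $M$, draw an arc labeled $o$ from $a$ to the agent holding $o$ in $M_t$. If $o=\bot$ or nobody holds $o$, the arc goes to the sink. No good labels two arcs.

The out-degree of an agent exceeds her in-degree by at least her number of waiting copies. Hence there are arc-disjoint paths to the sink, one for each waiting copy, starting at its agent. After removing cycles, no path repeats an agent.

Now reveal $c^{t+1}$. Discard the paths whose first agent is deleted, and stop the others at the first deleted agent or at the sink. Consider such a path, with surviving agents $a_0,\dots,a_r$ and labels $o_0,\dots,o_r$. Give $o_0$ to the waiting copy, and for $j\ge1$ give $o_j$ to the copy of $a_j$ that held $o_{j-1}$. Doing this on all paths yields an assignment of all copies of $c^{t+1}$.

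Define the *regret* of a copy of $a$ with option $o$ as $u_a(q)-(w_{ao}-q_o)$. Copies that did not move have regret zero. Put $z=q-\pi$. On a path, we have

$$u_{a_0}(q)\le u_{a_0}(\pi)-t\lambda,\qquad u_{a_j}(q)=w_{a_jo_{j-1}}-q_{o_{j-1}}\le u_{a_j}(\pi)-z_{o_{j-1}}\quad(j\ge1).$$

By (2), $w_{a_jo_j}-q_{o_j}\ge u_{a_j}(\pi)-2-z_{o_j}$. The regrets on the path therefore sum to at most

$$2(r+1)+z_{o_r}-t\lambda\le2(r+1).$$

The expected number of agents on a stopped path is at most $1/(1-e^{-\eta/T})\le2T/\eta$. Thus the expected total regret is at most $\lambda X_t/2$.

*The next stage.* Consider the market of the copies of $c^{t+1}$ with net values $w_{ag}-q_g$. Offer each copy of $a$ a private good of net value $u_a(\pi)-(t+1)\lambda$, which stands for waiting. Take an optimal assignment and the least prices $y$. Private goods have price zero by Fact 2(d).

This assignment minimizes the total regret, where regret is again $u_a(q)$ minus the net value received. All regrets are non-negative. Waiting has regret at least $\lambda$, because $u_a(q)\ge u_a(\pi)-t\lambda$. Therefore $\mathbb E X_{t+1}\le\mathbb E X_t/2$.

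Let $q'=q+y$. Copies that do not wait hold best options at $q'$, and waiting copies satisfy $u_a(q')\le u_a(\pi)-(t+1)\lambda$. An unused good has $q'_g=q_g$. A good given to $a$ satisfies

$$w_{ag}-q'_g\ge u_a(\pi)-(t+1)\lambda\ge w_{ag}-\pi_g-(t+1)\lambda .$$

So all three invariants hold at stage $t+1$.

Finally, $X_T=0$ except with probability $m2^{-T}\le\beta$. In that case the last prices are envy-free for $c^T$, and they are at most $\pi+T\lambda\le\pi+H$. ∎

## 4 Lower and Upper Bounds of Arbitrary Radius

Fix an agent $i$ and a radius $r\ge1$. Let $B_r$ be the set of other agents within distance $r$ of $i$ in the agents graph, and let $F=N\setminus(B_r\cup\{i\})$. Consider two games on $B_r\cup\{i\}$:

- $UB_i^r$ is the Shapley value of $i$ in the game $C\mapsto v(C)$, where the far agents are absent.
- $LB_i^r$ is her Shapley value in the game $C\mapsto v(C\cup F)-v(F)$, where they are all present.

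For $r=1$ these are the bounds of Lupia et al. In general, they can be evaluated with $O(2^{|B_r|})$ matching computations.

**Theorem 5.** *For every agent $i$ and every $r\ge1$,*

$$LB_i^r\le\phi_i\le UB_i^r\le\big(e\,m\,(r+1)\big)^{1/r}\,LB_i^r .$$

*In particular, a radius $r=O(\epsilon^{-1}\log m)$ gives $UB^r_i\le(1+\epsilon)LB^r_i$ for all agents.*

*Proof.* The first two inequalities follow from (1) and the monotonicity of $\Delta_i$.

For the third, fix $C\subseteq B_r$ and $j\le k_i$. Let $\pi=P(k_C+je_i)$, and let $M$ be an optimal assignment of that market. Apply Theorem 3 with $c=k_{C\cup F}+je_i$, $L=r$, $I_0=\{i\}$, and $I_\ell=\{i\}\cup(C\cap B_\ell)$. Let $C'$ be the surviving part of $C$. With probability at least $1-me^{-\eta r}$, the options held by $i$ in $M$ cost no more than they did at $\pi$. Hence

$$\mathbb E\,\Delta_i(j,C'\cup F)\ge(1-me^{-\eta r})\,\Delta_i(j,C).$$

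If $C$ is a random subset of $B_r$ with density $p$, then $C'$ has density $pe^{-\eta}$. Summing over $j$ and integrating over $p\in[0,1]$ gives

$$e^\eta LB^r_i\ge(1-me^{-\eta r})\,UB_i^r.$$

Choose $e^{\eta r}=m(r+1)$ and use $1+1/r\le e^{1/r}$. For the last claim, the factor is at most $(em^2)^{1/r}$ when $r<n$, and the two bounds coincide when $r\ge n$. ∎

No method that sees only a neighborhood of the agent can improve the order of this radius.

**Proposition 6.** *Let $0<\epsilon\le1/4$, let $t\ge1/\epsilon$ be an integer, and let $1\le r\le(\ln t)/(4\epsilon)-1$. There are two scenarios, with unit values and capacities and with $\log m=\Theta(\log t)$, that agree within distance $r$ of an agent $i$, but whose values $\phi_i$ differ by a factor larger than $1+\epsilon$.*

*Proof.* Agent $i$ wants only a good $g_0$. Attach $t$ chains to it. Each chain has its own goods $g_1,\dots,g_r$ and $r$ agents, the $\ell$-th of whom wants $g_{\ell-1}$ and $g_\ell$. Everyone can be served at once, so $\phi_i=1$.

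In the second scenario, each chain gets one more agent, who wants only its last good. Agent $i$ now contributes nothing whenever some chain is entirely present, so $\phi_i\le\int_0^1(1-p^{r+1})^t\,dp$. For $p\ge e^{-4\epsilon}$ the integrand is at most $1/e$. Therefore $\phi_i\le1-(1-1/e)(1-e^{-4\epsilon})<1-\epsilon$. ∎

## 5 Computing Prices in Near-Linear Time

Let $m(c)=\sum_{a:\,c_a>0}|\Omega(a)|$. Goods wanted by no present agent always receive price zero and are never examined. This section proves the following theorem.

**Theorem 7.** *For $0<\eta\le1$ and $0<\beta\le1/2$, there is a deterministic algorithm that computes prices $\Pi(c)\ge0$ in time $\tilde O(m(c)/\eta^2)$ such that, for every $c$,*

- (a) $\Pr[\,P(\mathrm{thin}_\eta(c))\le\Pi(c)\,]\ge1-\beta$;
- (b) $\Pr[\,\Pi(\mathrm{thin}_\eta(c))\le P(c)\,]\ge1-\beta$.

*A parallel algorithm gives the same guarantees with work $\tilde O(K^2m(c)/\eta^3)$ and depth $\tilde O(K^2/\eta^3)$.*

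We begin with *unit markets*, in which agent $a$ wants a set $D_a$ of goods, all of value 1. Agents with $D_a=\emptyset$ are ignored. The least prices are 0 or 1. Let $\mathit{Sc}(c)$ be the set of *scarce* goods, those of price 1.

Call a set $Z$ of goods *crowded* if, for every nonempty $F\subseteq Z$, more than $|F|$ copies satisfy both $D_a\cap F\ne\emptyset$ and $D_a\subseteq Z$.

**Fact 8.** *The set $\mathit{Sc}(c)$ is crowded and contains every crowded set.*

*Proof.* A copy with a best option of price 1 wants no good of price 0, so the first claim is Fact 2(d). If $Z$ is crowded and $F=Z\setminus \mathit{Sc}(c)$ is nonempty, then more than $|F|$ copies have all their best options in $F$. This contradicts envy-freeness. ∎

An *$(\eta,\beta)$-separator* for $c$ is a set $A\subseteq \mathit{Sc}(c)$ that contains $\mathit{Sc}(\mathrm{thin}_\eta(c))$ with probability at least $1-\beta$. We give two ways of finding one, and then reduce general values to this task.

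### 5.1 A Sequential Separator

Algorithm 1 uses the distance labels of Goldberg and Tarjan (1988). It discards goods whose labels grow too large, in the spirit of the trimming step of Saranurak and Wang (2019).

It maintains a set $A$ of goods and an assignment. A present agent is *active* if $D_a\subseteq A$. An active agent is *open* if one of her copies holds no good. On $A$ and the active agents, draw an arc $g\to a$ when $g\in D_a$, and an arc $a\to g$ when $a$ holds $g$. Each vertex $x$ has a label $d(x)$, and an arc $x\to y$ is *admissible* if $d(x)=d(y)+1$.

> **Algorithm 1: Separator by trimming**
>
> Put $L=\lceil\eta^{-1}\ln(m^2/\beta)\rceil$. Start with all goods in $A$, no good assigned, and all labels zero. Repeatedly execute the first applicable step, and return $A$ when none applies.
>
> 1. If a good has label $2L+2$, remove it from $A$. The agents who want it become inactive and release their goods.
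> 2. If a vertex other than an open agent has no admissible outgoing arc, increase its label by 1.
> 3. If a good of $A$ is unassigned, follow admissible arcs from it to an open agent. Give each good on this path to the agent that follows it.

**Lemma 9.** *Algorithm 1 returns an $(\eta,\beta)$-separator in time $O(m(c)L)$.*

*Proof.* Every step preserves the inequality $d(x)\le d(y)+1$ on all arcs $x\to y$. An agent who is not open never becomes open again, so open agents have label zero. All labels are at most $2L+3$. The path in step 3 exists because step 2 does not apply.

*Running time.* Keep a list of the admissible arcs leaving each vertex. Updating these lists after label increases costs $O(m(c)L)$ in total. An arc $a\to g$ is traversed in step 3 only when $d(a)=d(g)+1$, and it then disappears. It can reappear only when $d(a)=d(g)-1$, so it is traversed $O(L)$ times. Step 3 is executed at most $m(c)$ times, since each execution serves one more copy.

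*The output lies in $\mathit{Sc}(c)$.* Let $F$ be a nonempty subset of the final set $A$. Its goods are held by $|F|$ copies of active agents. Take $g\in F$ of least label and an admissible arc $g\to a$. Some copy of $a$ holds either nothing or a good of label $d(g)-2$, which is outside $F$. This is one more copy that wants a good of $F$. So $A$ is crowded, and Fact 8 applies.

*The output contains $\mathit{Sc}(c')$, for $c'=\mathrm{thin}_\eta(c)$.* The execution does not depend on $c'$. Just before a good $g$ is removed, consider the market of the active agents. Apply Theorem 3 to it, with zero prices, the current assignment, and

$$I_\ell=\{a\text{ active}: d(a)\ge2L+1-2\ell\}.$$

No agent of $I_L$ is open. If $a$ holds a good wanted by an active agent $b$, then $d(b)\ge d(a)-2$. So the hypotheses hold, and all active agents who want $g$ are in $I_0$. Further deletions only lower prices. Thus, except with probability $\beta/m$, the good $g$ is not scarce for the active agents who survive in $c'$.

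With probability at least $1-\beta$, this holds at every removal. Assume so, and let $Z=\mathit{Sc}(c')$. As long as $Z\subseteq A$, all the agents who make $Z$ crowded in $c'$ are active. By Fact 8, the goods of $Z$ are then scarce for the surviving active agents, so the next good removed is not in $Z$. By induction, $Z\subseteq A$ at the end. ∎

### 5.2 A Parallel Separator

Algorithm 2 is a one-directional form of the proportional allocation method of Agrawal, Zadimoghaddam, and Mirrokni (2018). The last part of its analysis is a dual form of Karger's (1998) sampling argument for matroids.

> **Algorithm 2: Separator by proportional demand**
>
> Put $\gamma=\eta/(7K\ln(m/\beta))$, $b=\lceil\gamma^{-1}\ln(2m/\gamma)\rceil$, and $q=\lfloor\gamma^{-1}\ln m\rfloor+1$. Start with $x_g=0$ for all goods, and repeat $2bq$ times:
>
> 1. Each copy of each agent $a$ splits one unit over $D_a$ in proportion to $e^{-\gamma x_g}$. The *load* of a good is the total it receives.
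> 2. Increase $x_g$ by 1 if its load exceeds $e^{4\gamma}$. Leave it unchanged if its load is below $e^{3\gamma}$. In between, either choice is allowed.
>
> Return $A=\{g:x_g\ge bq\}$.

**Lemma 10.** *Algorithm 2 returns an $(\eta,\beta)$-separator with work $\tilde O(K^2m(c)/\eta^2)$ and depth $\tilde O(K^2/\eta^2)$.*

*Proof.* There are $\tilde O(K^2/\eta^2)$ rounds. The freedom in step 2 means that logarithmic precision suffices, so each round has near-linear work and polylogarithmic depth.

A round multiplies the load of $g$ by a factor in $[e^{-\gamma},1]$ if $x_g$ increases, and by a factor in $[1,e^\gamma]$ otherwise. At the end, therefore, goods with $x_g>0$ have load at least $e^{2\gamma}$, and goods with $x_g<2bq$ have load at most $e^{5\gamma}$. Note also that $e^{-\gamma b}\le\gamma/(2m)$ and $e^{\gamma q}>m$.

*The output lies in $\mathit{Sc}(c)$.* Let $U_y=\{g\notin \mathit{Sc}(c):x_g\ge y\}$, and fix an optimal assignment. Every copy that wants a good outside $\mathit{Sc}(c)$ holds such a good. For $y\ge b$, the copies holding goods of $U_{y-b}$ send at most $|U_{y-b}|$ to $U_y$. Any other copy sends at most $e^{-\gamma b}$ to each good of $U_y$. Hence

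$$|U_{y-b}|\ge(e^{2\gamma}-\gamma/2)|U_y|\ge e^\gamma|U_y|.$$

If $U_{bq}$ were nonempty, we would get $|U_0|>m$. So $A\subseteq \mathit{Sc}(c)$.

*The output contains a dense set.* Let $\mathit{in}(Z)$ count the copies with $D_a\subseteq Z$, and choose $Z$ to maximize $\mathit{in}(Z)-e^{7\gamma}|Z|$. Let $V_y=\{g\in Z:x_g\le y\}$. Comparing $Z$ with $Z\setminus V_y$ shows that at least $e^{7\gamma}|V_y|$ copies with $D_a\subseteq Z$ want a good of $V_y$. Each of them sends at least $1-\gamma/2\ge e^{-\gamma}$ to $V_{y+b}$. So $|V_{y+b}|\ge e^\gamma|V_y|$ whenever $y+b<2bq$. If $V_{bq-1}$ were nonempty, we would get $|V_{2bq-1}|>m$. Thus $Z\subseteq A$.

*Thinning removes scarcity outside $Z$.* Call a copy *outer* if $D_a\not\subseteq Z$. For a set $X$ of outer copies, let $\Gamma(X)$ be the goods outside $Z$ that they want. Comparing $Z$ with $Z\cup\Gamma(X)$ gives $|X|\le e^{7\gamma}|\Gamma(X)|$.

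Realize the thinning by deleting each agent at rate 1 for time $\eta$. At any moment, take a maximum matching of the remaining outer copies to goods outside $Z$, and let $\nu$ be the number of unmatched ones. Let $X$ be the copies reachable from them by alternating paths. Then $|\Gamma(X)|=|X|-\nu$, so $\nu\le7\gamma|X|$.

Each copy in $X$ is missed by some maximum matching, so deleting its agent decreases $\nu$. There are at least $\nu/(7\gamma K)$ such agents, and no deletion increases $\nu$. At time $\eta$, therefore,

$$\mathbb E\nu\le me^{-\eta/(7\gamma K)}=\beta.$$

If $\nu=0$, the prices equal to 1 on $Z$ and 0 elsewhere are envy-free. All scarce goods then lie in $Z\subseteq A$. ∎

### 5.3 General Values

We combine steps of a descending auction (cf. Mishra & Parkes, 2009) with scaling of the values (cf. Gabow & Tarjan, 1989). Theorem 4 keeps the number of steps at each scale small.

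Given integer values and integer prices $\pi\ge0$, form the unit market in which $D_a$ consists of the goods of positive price that are best for $a$ at $\pi$. Write $\mathit{Sc}_\pi(c)$ for its scarce goods. A *descent step* with a set $A$ lowers by 1 every positive price outside $A$. Call the result $\pi'$.

**Lemma 11.** *For every demand vector $c$:*

- (a) *If $P(c)\le\pi$ and $\mathit{Sc}_\pi(c)\subseteq A$, then $P(c)\le\pi'$.*
- (b) *If $\pi\le P(c)+x$ for an integer $x\ge1$, and $A\subseteq \mathit{Sc}_\pi(c)$, then $\pi'\le P(c)+x-1$.*

*Proof.* (a) Let $Z=\{g:P_g(c)=\pi_g>0\}$. If $g\in Z$ is best for $a$ at $P(c)$, then $u_a(P(c))=u_a(\pi)$. It follows that $g\in D_a$ and $D_a\subseteq Z$. By Fact 2(d), $Z$ is crowded in the unit market, so $Z\subseteq A$. Every other positive price exceeds $P_g(c)$ by at least 1.

(b) Let $E=\{g:\pi_g=P_g(c)+x\}$. It suffices to show that $F=E\cap \mathit{Sc}_\pi(c)$ is empty. Otherwise, by Fact 8, more than $|F|$ copies satisfy $D_a\cap F\ne\emptyset$ and $D_a\subseteq \mathit{Sc}_\pi(c)$. For each of them, $u_a(P(c))\ge u_a(\pi)+x$. This utility can be attained only by a good of $E$ that is also best at $\pi$, that is, by a good of $E\cap D_a\subseteq F$. So more than $|F|$ copies have all their best options at $P(c)$ in $F$, a contradiction. ∎

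> **Algorithm 3: The prices $\Pi(c)$**
>
> Put $B=\lceil\log_2(W+1)\rceil$ and $w^t=\lfloor w/2^{B-t}\rfloor$. Take $H$ from Theorem 4 with parameters $\eta/B$ and $\beta/(2B)$. Start with $\pi^0=0$, and for $t=1,\dots,B$:
>
> 1. Set $\pi=2\pi^{t-1}+H$.
> 2. Perform $2H$ descent steps under the values $w^t$. Each uses an $(\eta/B,\ \beta/(4BH))$-separator for $c$ in the current unit market. Call the result $\pi^t$.
>
> Return $\pi^B$.

*Proof of Theorem 7.* There are $2BH=\tilde O(1/\eta)$ descent steps, so the costs follow from Lemmas 9 and 10. Note that $w^0=0$, $w^B=w$, and $|w^t-2w^{t-1}|\le1$. Let $c^0=c$ and $c^t=\mathrm{thin}_{\eta/B}(c^{t-1})$, so that $c^B$ is distributed as $\mathrm{thin}_\eta(c)$.

(a) Run the algorithm on $c$. Its unit markets and separators depend only on $c$. Except with probability $\beta/2$, every separator contains the corresponding set $\mathit{Sc}_\pi(c^1)$, and hence $\mathit{Sc}_\pi(c^t)$ for all $t\ge1$. By Theorem 4, except with probability $\beta/2$,

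$$P^{w^t}(c^t)\le2P^{w^{t-1}}(c^{t-1})+H\qquad(1\le t\le B).$$

On these two events, induction and Lemma 11(a) give $P^{w^t}(c^t)\le\pi^t$ for all $t$. The case $t=B$ is the claim.

(b) Run the algorithm on $c^B$. Apply Theorem 4 with the roles of $w^t$ and $2w^{t-1}$ exchanged. Except with probability $\beta/2$,

$$2P^{w^{t-1}}(c^{B-t+1})\le P^{w^t}(c^{B-t})+H\qquad(1\le t\le B).$$

On this event, we show by induction that $\pi^t\le P^{w^t}(c^{B-t})$. Phase $t$ starts with prices at most $P^{w^t}(c^{B-t})+2H$. Each of its separators lies in $\mathit{Sc}_\pi(c^B)\subseteq \mathit{Sc}_\pi(c^{B-t})$. By Lemma 11(b), its $2H$ steps remove the excess. For $t=B$ we obtain $\Pi(c^B)\le P(c)$. ∎

## 6 Approximating the Shapley Value

### 6.1 A Second-Moment Bound

Give the agents independent uniform arrival times $\tau_a\in[0,1]$, and let $R_p=\{a:\tau_a\le p\}$. Fix an agent $i$. Put $\mu(j,p)=\Delta_i(j,R_p\setminus\{i\})$ for $p\le1$, and $\mu(j,p)=0$ for $p>1$. Define

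$$Y=\sum_{j=1}^{k_i}\int_0^\infty\mu(j,p)\,dp,\qquad f_r(j,p)=\mathbb E\,\mu(j,p)^r\quad(r=1,2).$$

By (1), $\mathbb EY=\phi_i$. Let $\omega=\max_g w_{ig}$. Agent $i$ is first in a random order with probability $1/n$, so

$$\omega\le v(\{i\})\le n\phi_i. \tag{3}$$

The next lemma combines the product inequality of Bollobás and Thomason (1987) with the classical moment bound for "new better than used" lifetimes (Barlow & Proschan, 1975).

**Lemma 12.** $\mathbb EY^2\le2\phi_i^2$.

*Proof.* Fix $j$ and $z\ge0$. The set $\{p:\mu(j,p)>z\}$ is an initial interval. Let $Y_{j,z}$ be its length, and let $G(p)=\Pr[\mu(j,p)>z]$.

We have $G(p+q)\le G(p)G(q)$. This is trivial for $p+q>1$. Otherwise, the union of two independent coalitions of densities $p$ and $q$ has density at most $p+q$, and a contribution above $z$ to the union is above $z$ for each of them. Consequently,

$$\mathbb EY_{j,z}^2=2\int_0^\infty pG(p)\,dp=2\int_0^\infty\!\!\int_0^\infty G(p+q)\,dp\,dq\le2(\mathbb EY_{j,z})^2 .$$

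Since $Y=\sum_j\int_0^\infty Y_{j,z}\,dz$, Minkowski's inequality completes the proof. ∎

### 6.2 The Sampling Algorithm

Three ideas keep the cost low. First, small coalitions are cheap to process, so we sample them more often. Second, one price vector measures many agents. In each trial, a sparse random set of *probes* enters with random numbers of copies, and each probe reads the contribution of her last copy from the prices. Third, the probes disturb one another. We correct this by comparing successive probe densities, following the multilevel Monte Carlo method (Giles, 2008).

Let $\theta=2^{-\kappa}$, with $\kappa$ a positive integer, be a sufficiently small constant multiple of $\epsilon$. Put

$$\beta=\theta/m^4,\qquad p_t=e^{-\theta t},\qquad T=\lceil\theta^{-1}\ln(n/\theta)\rceil,\qquad s_t=\Big\lceil\frac{\kappa(1+\ln m)}{\theta p_t}\Big\rceil,$$

and let $h_a=\sum_{j=1}^{k_a}1/j$. Write $\Pi_\zeta$ for any deterministic price map satisfying (a) and (b) of Theorem 7 with parameters $\zeta$ and $\beta$.

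> **Algorithm 4: Estimating all Shapley values**
>
> Start with $\hat\phi=0$. For each $t=0,\dots,T$ and each $\eta\in\{1/2,1/4,\dots,\theta\}$, perform $s_t$ independent trials with $p=p_t$:
>
> 1. For each agent $a$, draw $\tau_a$ and $\sigma_a$ uniformly from $[0,1]$, and draw $J_a\in\{1,\dots,k_a\}$ with $\Pr[J_a=j]=1/(jh_a)$, all independently.
> 2. For each $\zeta\in\{\eta,2\eta\}$ with $\zeta\le1/2$, define a demand vector $c^\zeta$. If $\sigma_a\le\zeta p$, then $a$ is a probe and $c^\zeta_a=J_a$. Otherwise, $c^\zeta_a=k_a$ if $\tau_a\le p$, and $c_a^\zeta=0$ if not. Compute $\Pi_\zeta(c^\zeta)$.
> 3. For each $i$ with $\sigma_i\le\eta p$, let $Z^\zeta=u_i(\Pi_\zeta(c^\zeta))$, with $Z^1=0$. Add to $\hat\phi_i$ the amount
> $$\frac{\theta\,h_iJ_i}{\eta\,s_t}\,\big(Z^\eta-Z^{2\eta}\big).$$

Within a trial, let $\mathbb E_j$ denote expectation given $\sigma_i\le\eta p$ and $J_i=j$. Under this conditioning, the law of $Z^\zeta$ depends on $p$, $\zeta$ and $j$, but not on $\eta$.

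**Lemma 13.** *For $r\in\{1,2\}$, $p\le1$ and $\zeta\le1/2$,*

$$\mathbb E_j|Z^\zeta-\mu(j,p)|^r\le f_r(j,pe^{-3\zeta})-f_r(j,pe^{3\zeta})+4\beta\omega^r .$$

*Proof.* Write $c=c^\zeta$, so that $c_i=j$. A thinning keeps $i$ with probability $e^{-\zeta}\ge1/2$. Hence both parts of Theorem 7 hold, with failure probability $2\beta$, when only the other agents are thinned.

Thin the other agents of $c$. Let $S^-$ consist of the agents of $R_p\setminus\{i\}$ who survive and are not probes. By Theorem 7(a) and Fact 2(b), $Z^\zeta\le\Delta_i(j,S^-)$ except with probability $2\beta$. Agents belong to $S^-$ independently, with probability $p(1-\zeta p)e^{-\zeta}\ge pe^{-3\zeta}$.

Suppose next that $pe^{3\zeta}\le1$. For $a\ne i$, we have $\Pr[c_a>0]\le pe^\zeta$. So there is a random vector $c^+$ with independent coordinates, with $c^+_i=j$, and with

$$\Pr[c^+_a=x]=e^\zeta\Pr[c_a=x]\qquad(a\ne i,\ x\ge1).$$

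Couple it with $c$ so that $c$ arises by thinning its agents other than $i$. Let $S^+$ be the set of agents other than $i$ who are present in $c^+$. It contains $R_p\setminus\{i\}$ and has density at most $pe^{2\zeta}$. By Theorem 7(b) and Fact 2(b), $Z^\zeta\ge\Delta_i(j,S^+)$ except with probability $2\beta$. If $pe^{3\zeta}>1$, use the lower bound 0 instead.

Except with probability $4\beta$, both $Z^\zeta$ and $\mu(j,p)$ lie between these lower and upper bounds. They always lie in $[0,\omega]$. The claim follows from the inequality $(x-y)^r\le x^r-y^r$ for $x\ge y\ge0$. ∎

**Lemma 14.** *For every agent $i$, we have $|\mathbb E\hat\phi_i-\phi_i|=O(\theta\phi_i)$ and $\operatorname{Var}\hat\phi_i=O(\theta^2\phi_i^2)$, with absolute constants.*

*Proof.* Extend $p_t=e^{-\theta t}$ to all integers $t$, and put

$$\Sigma_r=\sum_j\sum_{t\in\mathbb Z}\theta\,j^{r-1}p_t^r f_r(j,p_t).$$

The function $\mu$ is non-increasing in both arguments. Hence $\sum_{j,t}\theta p_t\mu(j,p_t)\le e^\theta Y$ and $jp\,\mu(j,p)\le Y$. With Lemma 12, this gives $\Sigma_1\le e^\theta\phi_i$ and $\Sigma_2\le2e^\theta\phi_i^2$.

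Sum Lemma 13 with the weights $\theta j^{r-1}p_t^r$. The differences of the $f_r$ are non-negative, so their sum can be extended to all $t\in\mathbb Z$. Since $3\zeta/\theta$ is an integer, shifting the index shows that this sum equals $(e^{3r\zeta}-e^{-3r\zeta})\Sigma_r$. By (3), the remaining terms contribute $O(\beta(k_i\omega)^r)=O(\theta\phi_i^r)$. Thus, for $\zeta\in\{1/2,\dots,\theta\}$,

$$\sum_j\sum_{t=0}^T\theta\,j^{r-1}p_t^r\;\mathbb E_j|Z^\zeta-\mu(j,p_t)|^r=O(\zeta\phi_i^r). \tag{4}$$

*Bias.* The trials for a pair $(t,\eta)$ add $\theta p_t\sum_j\mathbb E_j[Z^\eta-Z^{2\eta}]$ to $\hat\phi_i$ in expectation. The sum over $\eta$ telescopes to $\theta p_t\sum_j\mathbb E_jZ^\theta$. By (4) with $r=1$, $\mathbb E\hat\phi_i$ is within $O(\theta\phi_i)$ of

$$\sum_j\sum_{t=0}^T\theta p_tf_1(j,p_t).$$

This sum is at most $e^\theta\phi_i$. By monotonicity and (3), it is at least $e^{-\theta}\big(\phi_i-p_T\,v(\{i\})\big)\ge e^{-\theta}(1-\theta)\phi_i$.

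*Variance.* The trials are independent, so the variance is at most the sum of their second moments. Since $h_i\le1+\ln m$, the trials with a given $\eta$ contribute

$$\sum_{t=0}^T\frac{\theta^2h_ip_t}{\eta s_t}\sum_jj\,\mathbb E_j(Z^\eta-Z^{2\eta})^2\le\frac{\theta^2}{\eta\kappa}\sum_j\sum_{t=0}^T\theta\,j\,p_t^2\;\mathbb E_j(Z^\eta-Z^{2\eta})^2 .$$

Use $(Z^\eta-Z^{2\eta})^2\le2(Z^\eta-\mu)^2+2(Z^{2\eta}-\mu)^2$. By (4) with $r=2$, the last double sum is $O(\eta\phi_i^2)$. For $\eta=1/2$, where $Z^{2\eta}=0$, this also uses the bound on $\Sigma_2$. Summing over the $\kappa$ values of $\eta$ gives $O(\theta^2\phi_i^2)$. ∎

*Computation time analysis.* An agent takes part in a trial only if $\tau_a\le p_t$ or $\sigma_a\le2\eta p_t$, which has probability at most $2p_t$. So her expected number of trials is at most

$$2\kappa\sum_{t=0}^Ts_tp_t=\tilde O(1/\epsilon^2).$$

The expected total size of all the markets is therefore $\tilde O(m/\epsilon^2)$.

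Step 1 need not examine absent agents. For each agent and each pair $(t,\eta)$, generate the list of trials in which she takes part by drawing geometric gaps. Draw her variables only for those trials, from the appropriate conditional distribution, and sort the results by trial. Empty trials are never touched. By a Chernoff bound, all these lists have length $\tilde O(1/\epsilon)$ with probability at least $0.99$, so this stage also has depth $\tilde O(1/\epsilon)$. Polylogarithmically many bits suffice for the random draws and the arithmetic.

*Proof of Theorem 1.* By Lemma 14 and Chebyshev's inequality, we can choose $\theta=\Theta(\epsilon)$ so that each agent's estimate has relative error at most $\epsilon$ with probability at least $0.9$. Abort a run, and output zero, if a list is too long or the total size exceeds ten times its bound in expectation. Each agent's estimate is still correct with probability above $3/4$. The componentwise median of $O(\log(2n/\delta))$ independent runs is then correct for all agents with probability at least $1-\delta$.

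All price computations have $\zeta\ge\theta$, and they can run in parallel. Theorem 7 therefore gives parts 1 and 3.

For part 2, take $\Pi_\zeta=P$, which satisfies (a) and (b) by Fact 2(b). One minimum-cost flow computation finds an optimal assignment. The least prices supporting it solve a system of $O(m(c))$ difference constraints. This is a shortest path problem, and it reduces to a second flow computation. A minimum-cost flow on $m'$ arcs, with polynomially bounded integer capacities and integer costs of absolute value at most $W$, can be found deterministically in time $m'^{\,1+o(1)}\operatorname{polylog}(2W)$ (van den Brand et al., 2023). Summing over the markets gives the stated bound. ∎

## 7 Conclusions and Future Work

For any fixed relative accuracy, all Shapley values of an allocation game with integer values can be estimated in randomized near-linear time. No condition on degrees or treewidth is needed. Each value is also determined, to that accuracy, by a neighborhood of logarithmic radius, although a single marginal contribution may depend on the whole instance.

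The results are asymptotic. We have not optimized the logarithmic factors or tested the algorithms on VQR data, and evaluating the bounds of Section 4 by enumeration remains exponential in the size of the neighborhood.

Two questions are left open. The first is whether time $\tilde O(m/\epsilon^2)$ can be reached. The second is whether polylogarithmic depth with near-linear work is possible for unbounded capacities. For the latter, it would suffice to remove the dependence on $K$ from Lemma 10.
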